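# Adaptive Estimation of Interior Linear Functionals of Monotone Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotonicity is known to remove the logarithmic cost of unknown smoothness when a function is estimated at a point in Gaussian white noise. We show that it does so, in every dimension, for every linear functional that does not depend on the function near the boundary. One estimator attains the minimax mean square error on all monotone Lipschitz classes of order $\alpha\le1$ and constant $M\ge1$ on which the functional is defined. The bound holds up to a factor $C(\log\log 16M)^3$, where $C$ depends only on the dimension and the distance to the boundary. Adaptation to each individual monotone function does not extend in this way. For the sum of the values at $N$ equally spaced interior points of an interval, its cost is of exact order $N^{1/3}$.

*Keywords:* White noise model; Adaptive estimation; Monotone function; Linear functional; Modulus of continuity; Displacement interpolation

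## 1. INTRODUCTION

Order restrictions are among the most credible assumptions in nonparametric estimation. Dose response curves and demand curves are standard examples. The quantity of interest is often a linear functional of the curve other than its value at a point. It may be a mean response under a given distribution of doses, a contrast between two such distributions, or an integral along a path in the space of covariates.

Without an order restriction, unknown smoothness usually has a cost. Lepskii (1991) and Brown and Low (1996) showed that a logarithmic factor must be lost in estimating $f(0)$ over two Lipschitz classes of different orders. Efromovich and Low (1994) showed that this is the rule for linear functionals over nested symmetric classes with different algebraic rates. Kang (1998) found an exception. If $f$ is monotone, one estimator of $f(0)$ attains the minimax rate on every Lipschitz class of order at most one.

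We ask whether this exception belongs to the functional $f(0)$ or to the monotone classes themselves.

The later results on such adaptation that we know of also concern values at a point. They include Low and Kang (2002) and, in several dimensions, Han and Zhang (2020). Cator (2011) for estimation, and Cai, Low and Xia (2013) for confidence intervals, showed that at a point one can even adapt to each individual monotone function. For general functionals, Cai and Low (2005) expressed the cost of adaptation through a between-class modulus of continuity. That modulus has to be found for each functional separately, and in their monotone examples the functional is again a value at a point.

The reason for success at a point is that $f(0)$ lies between averages of $f$ to its left and right, so the data provide a bound on the bias. A general functional has no such bound. Nevertheless, we prove that adaptation costs no factor growing with the sample size, for every linear functional supported away from the boundary. No sign condition, scaling property or knowledge of the minimax rate in closed form is needed.

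The proof rests on a geometric fact that does not involve the functional. If a rough monotone function is near a smooth monotone function, then it is much nearer to a moderately smooth one. We obtain the intermediate function by the displacement interpolation of McCann (1997).

We also show that this result cannot be obtained by adapting to individual functions. For the sum of $N$ equally spaced values, the best possible worst-case ratio of the risk to the usual local benchmark is of order $N^{1/3}$.

Section 2 describes the estimator and states the results. Section 3 contains the proofs.

## 2. MAIN RESULT

Let $Q=[-1,1]^d$ and $\epsilon=n^{-1/2}\le1$. We observe

$$X(dx)=f(x)\,dx+\epsilon\,W(dx),\qquad x\in Q, \tag{2.1}$$

where $W$ is standard Gaussian white noise. We write $|x|$ for the maximum norm and $\|\cdot\|$ for the norm of $L^2(Q)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A function is *increasing* if it is nondecreasing in each coordinate. Decreasing functions are covered by a change of sign.

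A *modulus* is a continuous, concave, nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(1)\ge\epsilon$. Put

$$\mathcal F(w)=\{f:Q\to\mathbf R\ \text{increasing}:\ |f(x)-f(y)|\le w(|x-y|)\ \text{for all }x,y\}.$$

For $w(h)=Mh^\alpha$, with $0<\alpha\le1$ and $M\ge1$, we write $\mathcal F(\alpha,M)$. A *chain* is a set of moduli whose classes are totally ordered by inclusion.

Let $T$ be a real linear functional on a vector space of functions containing the classes considered. For $0<\kappa\le1$, we call $T$ *$\kappa$-interior* if $Tf=0$ whenever $f$ vanishes on $[-1+\kappa,1-\kappa]^d$. Continuity of $T$ is not assumed. Define

$$R(w)=\inf_{\tilde T}\sup_{f\in\mathcal F(w)}E_f(\tilde T-Tf)^2,\qquad 
\rho(w)=\sup\{|Tg-Tf|:\ f,g\in\mathcal F(w),\ \|g-f\|\le\epsilon\}.$$

Any test between two functions at distance at most $\epsilon$ has average error probability at least $\Phi(-1/2)>1/4$. This gives the standard bound

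$$R(w)\ge\rho(w)^2/16; \tag{2.2}$$

see Donoho and Liu (1991).

Given chains $\mathcal W_1,\mathcal W_2,\dots$, some of which may be empty, we construct an estimator as follows. For $i=(k,j)$ with $k\ge1$ and $j\in\mathbf Z$, put

$$r_i=2^j,\qquad \ell_i=1+\log k,\qquad \mu_{ii'}=\max(r_i,r_{i'})^{2/3}\min(r_i,r_{i'})^{1/3}.$$

Let $G_i$ be the union of the classes $\mathcal F(w)$ with $w\in\mathcal W_k$ and $\rho(w)\le r_i$. It is convex. We keep only the indices for which it is nonempty.

Set $B=\sqrt3\,(6/\kappa)^{d/2}$ and $A=7B$. We show in Section 3 that there are affine estimators $L_{ii'}$ such that

$$E_fL_{ii'}\le Tf+Ar_i\ \ (f\in G_i),\qquad E_gL_{ii'}\ge Tg-Ar_{i'}\ \ (g\in G_{i'}),\qquad \operatorname{Var}L_{ii'}\le A^2\mu_{ii'}^2. \tag{2.3}$$

Thus, for two classes of very different difficulty, the standard deviation is much smaller than the larger of the two error levels. Define

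$$\hat T=\sup_{i'}\inf_i\,(L_{ii'}+p_i-p_{i'}),\qquad p_i=3Ar_i\ell_i^{3/2}. \tag{2.4}$$

We set $\hat T=0$ if this value is infinite or there are no indices.

Affine estimators with one-sided bias bounds on two convex sets are due to Cai and Low (2004). Juditsky and Nemirovski (2020) combine finitely many of them by maxima and minima. What is new here is that the bias and variance bounds (2.3) can be met for every interior $T$.

**Theorem 2.1.** *If $T$ is $\kappa$-interior, then for all $k$ and all $w\in\mathcal W_k$,*

$$\sup_{f\in\mathcal F(w)}E_f(\hat T-Tf)^2\le C\,(6/\kappa)^d(1+\log k)^3R(w). \tag{2.5}$$

*In particular, the cost of adaptation over any one chain is at most $C(6/\kappa)^d$.*

**Corollary 2.1.** *Let $S\subset(0,1]$, and let $T$ be $\kappa$-interior and defined on $\mathcal F(\alpha,1)$ for every $\alpha\in S$. There is one estimator $\hat T$ such that, for all $\alpha\in S$ and $M\ge1$,*

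$$\sup_{f\in\mathcal F(\alpha,M)}E_f(\hat T-Tf)^2\le C\,(6/\kappa)^d(\log\log16M)^3\,\inf_{\tilde T}\sup_{f\in\mathcal F(\alpha,M)}E_f(\tilde T-Tf)^2 .$$

These bounds hold for every $n$, and $T$ may change with $n$. If either $\alpha$ or $M$ is known, one chain suffices and the iterated logarithm disappears. It is also absent from the bound of Kang (1998) for $f(0)$. We do not know whether it can be removed for all $T$.

We give three examples with $d=1$.

*A fractional derivative.* Let $Tf=\int_0^{1/2}(f(t)-f(0))t^{-1-\gamma}dt$, where $0<\gamma<1$. Adding the ramp $\epsilon\min(t_+/h,1)$ to an increasing function moves it by at most $\epsilon$ in $L^2$. For $h\le1/2$, it changes $T$ by at least $\epsilon h^{-\gamma}$. So monotonicity gives no observable bound on the bias at any function. Corollary 2.1 still applies, with $S=(\gamma,1]$.

*A singular average.* Let $Tf=\int f\,d\nu$, where $\nu$ is the Cantor measure on $[-1/2,1/2]$, and put $q=\log2/\log3$. Averaging the data over the $2^m$ construction intervals of length $h=3^{-m}$ gives variance $\epsilon^2h^{q-1}$. On $\mathcal F(\alpha,1)$ the bias is at most $h^q$, so the minimax risk is $O(n^{-2q/(1+q)})$. Without monotonicity, comparing $0$ with $(h^\alpha-\operatorname{dist}(x,\operatorname{supp}\nu)^\alpha)_+$ gives a lower bound of order $n^{-2\alpha/(2\alpha+1-q)}$. Hence for $\alpha<q$ the order restriction improves the minimax rate, in contrast to the result of Kiefer (1982) at a point. Our estimator adapts at the improved rate.

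*A boundary value.* The interior condition cannot be dropped. Let $Tf=f(1)$, let $\alpha<1$, and take $g(x)=(t-(1-x)^\alpha)_+\in\mathcal F(\alpha,1)$ with $t^{2+1/\alpha}=\delta n^{-1}\log n$. An estimator that is rate optimal on $\mathcal F(1,1)$ has risk $O(n^{-2/3})$ at $0$. The Cauchy–Schwarz argument of Brown and Low (1996) bounds its mean under $g$ by $O(n^{-1/3+\delta/2})$, which is $o(t)$ for small fixed $\delta$. Its risk at $g$ is therefore at least of order $(\log n/n)^{2\alpha/(2\alpha+1)}$, whereas a local average attains $n^{-2\alpha/(2\alpha+1)}$ when $\alpha$ is known.

We now turn to individual functions. Let $d=1$, and let $\mathcal M$ be the set of all increasing real functions on $[-1,1]$. The benchmark of Cai, Low and Xia (2013) and Cai and Low (2015) is the local modulus

$$\omega(f)=\sup\{|Tg-Tf|:\ g\in\mathcal M,\ \|g-f\|\le\epsilon\}.$$

**Theorem 2.2.** *Let $x_1,\dots,x_N$ be the midpoints of $N$ equal cells partitioning $[-1/2,1/2)$, and let $Tf=\sum_{i=1}^Nf(x_i)$. For all $n$ and $N$,*

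$$cN^{1/3}\le\inf_{\tilde T}\sup_{f\in\mathcal M}\frac{E_f(\tilde T-Tf)^2}{\omega(f)^2}\le CN^{1/3}. \tag{2.6}$$

For the same functional, the cost in Corollary 2.1 does not depend on $N$.

## 3. PROOF OF THE MAIN RESULT

Theorem 2.1 follows from three lemmas. Write $\mathbf 1=(1,\dots,1)$ and $3Q=[-3,3]^d$.

For $d=1$, inequality (3.1) below is an instance of the convexity of the squared $L^2$ distance between distribution functions along Wasserstein geodesics; see Hertrich, Beinert, Gräf and Steidl (2023). We prove it directly, on lines parallel to $\mathbf 1$.

**Lemma 3.1.** *Let $\phi_0,\phi_1:\mathbf R^d\to[c_0,c_1]$ be increasing, with moduli $w_0,w_1$. Suppose both equal $c_0$ on $(-\infty,-1]^d$ and $c_1$ on $[1,\infty)^d$. For each $0<\theta<1$ there is an increasing function $\phi$ that has both $w_0/(1-\theta)$ and $w_1/\theta$ as moduli and satisfies*

$$\int_Q(\phi-\phi_0)^2\le\theta\int_{3Q}(\phi_1-\phi_0)^2. \tag{3.1}$$

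**Proof:** We may assume $c_0<c_1$. For $t\in(c_0,c_1)$ put

$$\tau_i(x,t)=\min\{s\in\mathbf R:\phi_i(x+s\mathbf1)\ge t\},\qquad \tau=(1-\theta)\tau_0+\theta\tau_1 .$$

These functions are finite, nonincreasing in $x$ and nondecreasing in $t$. Replacing $x$ by $x+s\mathbf 1$ lowers each by $s$. Define

$$\phi(x)=\sup\{t\in(c_0,c_1):\tau(x,t)\le0\},$$

with $\sup\emptyset=c_0$. Then $\phi$ is increasing, and

$$\phi(x+s\mathbf1)>t\ \Rightarrow\ s\ge\tau(x,t),\qquad \phi(x+s\mathbf1)<t\ \Rightarrow\ s<\tau(x,t). \tag{3.2}$$

Suppose $\phi(x)<t<t'<\phi(y)$, and let $h=|x-y|$. Since $y\le x+h\mathbf1$, (3.2) gives $\tau(x,t')-\tau(x,t)\le h$. The increments of $\tau_0$ and $\tau_1$ from $t$ to $t'$ are nonnegative, so they are at most $h/(1-\theta)$ and $h/\theta$ respectively. By continuity, $\phi_i(x+\tau_i(x,t)\mathbf1)=t$. Concavity of the moduli now gives

$$t'-t\le\min\{w_0(h/(1-\theta)),\,w_1(h/\theta)\}\le\min\{w_0(h)/(1-\theta),\,w_1(h)/\theta\}.$$

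This proves the assertion about the moduli.

Next fix $x$ and regard $\phi,\phi_0,\phi_1$ as functions of $s$ on the line $x+s\mathbf1$. For $t<t'$, (3.2) and $\tau_0(t)\le\tau_0(t')$ give

$$\begin{aligned}
\operatorname{Leb}\{\phi<t,\ \phi_0>t'\}&\le(\tau(t)-\tau_0(t'))_+\le\theta(\tau_1(t)-\tau_0(t'))_+=\theta\operatorname{Leb}\{\phi_1<t,\ \phi_0\ge t'\},\\
\operatorname{Leb}\{\phi_0<t,\ \phi>t'\}&\le(\tau_0(t)-\tau(t'))_+\le\theta(\tau_0(t)-\tau_1(t'))_+=\theta\operatorname{Leb}\{\phi_0<t,\ \phi_1\ge t'\}.
\end{aligned}$$

The set $\{(t,t'):u<t<t'<v\}$ has area $(v-u)_+^2/2$. Integrating both inequalities over $t<t'$ and adding therefore yields

$$\int(\phi-\phi_0)^2ds\le\theta\int(\phi_1-\phi_0)^2ds .$$

If $x\in Q$, then $\phi_0=\phi_1$ for $|s|\ge2$, and the rest of the line lies in $3Q$. Integration over the lines that meet $Q$ proves (3.1). □

**Lemma 3.2.** *Let $T$ be $\kappa$-interior. Let $v,w$ be moduli with $\rho(v)\le s$ and $\rho(w)\le r$, where $0<s\le r<\infty$. For all $f\in\mathcal F(v)$ and $g\in\mathcal F(w)$,*

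$$|Tg-Tf|\le4r+7B\,r^{2/3}s^{1/3}\,\|g-f\|/\epsilon. \tag{3.3}$$

**Proof:** If $\lambda\ge1$ and $f_1,f_2\in\mathcal F(\lambda w)$, dividing both functions by $\lambda+\|f_1-f_2\|/\epsilon$ shows that

$$|Tf_1-Tf_2|\le\rho(w)\,(\lambda+\|f_1-f_2\|/\epsilon). \tag{3.4}$$

This holds for every modulus. Put $K=\|g-f\|/\epsilon$ and $\delta=\sqrt3\,\kappa^{-d/2}K\epsilon$, so that $6^{d/2}\delta=BK\epsilon$.

We first modify $f$ and $g$ near the boundary. Take independent uniform points $a^-\in[-1,-1+\kappa]^d$ and $a^+\in[1-\kappa,1]^d$. Define $\pi:\mathbf R^d\to Q$ by

$$\pi_i(x)=\operatorname{median}(a_i^-,x_i,a_i^+).$$

If $x$ is uniform on $3Q$ and independent of $a^\pm$, the coordinates of $\pi(x)$ are independent, each with density at most $1/6+1/(2\kappa)\le1/\kappa$. The points $a^\pm$ also have densities at most $\kappa^{-d}$. Hence

$$6^{-d}\int_{3Q}(g\circ\pi-f\circ\pi)^2+(g-f)^2(a^-)+(g-f)^2(a^+) \tag{3.5}$$

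has expectation at most $\delta^2$. Fix $a^\pm$ for which (3.5) is at most $\delta^2$. The functions $f\circ\pi$ and $g\circ\pi$ are increasing on $\mathbf R^d$, with moduli $v$ and $w$. Since $T$ is $\kappa$-interior, it takes the values $Tf$ and $Tg$ on their restrictions to $Q$.

Let $\phi_0=g\circ\pi$, and let $\phi_1$ be the function

$$f(\pi(x))+\delta\operatorname{median}(-1,x_1,1)$$

truncated to $[g(a^-),g(a^+)]$. As $|g-f|(a^\pm)\le\delta$, both functions equal $g(a^-)$ on $(-\infty,-1]^d$ and $g(a^+)$ on $[1,\infty)^d$. Truncation does not increase the distance to $\phi_0$, so

$$\|\phi_1-\phi_0\|_{L^2(3Q)}\le2BK\epsilon .$$

Concavity gives $v(h)\ge\epsilon\min(h,1)$, and therefore $\delta\min(h,2)\le BKv(h)$. Thus $\phi_1$ has modulus $(1+BK)v$.

For $0<\theta\le1/2$, Lemma 3.1 gives a function $\phi\in\mathcal F(2w)\cap\mathcal F((1+BK)v/\theta)$ with

$$\|\phi-g\circ\pi\|\le2\sqrt\theta\,BK\epsilon,\qquad\|\phi-f\circ\pi\|\le3BK\epsilon .$$

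Applying (3.4) to each of these pairs, we get

$$|Tg-Tf|\le r\,(2+2\sqrt\theta\,BK)+s\Big(\frac{1+BK}\theta+3BK\Big).$$

Choose $\theta=\frac12(s/r)^{2/3}$ and write $\mu=r^{2/3}s^{1/3}$. Then $r\sqrt\theta=\mu/\sqrt2$, $s/\theta=2\mu$ and $s\le\mu\le r$. This gives (3.3). □

**Lemma 3.3.** *Let $G_i$, indexed by some pairs $i=(k,j)$, be any nonempty convex sets of square integrable functions in the domain of $T$. Suppose that, for some $A>0$ and all $i,i'$,*

$$|Tg-Tf|\le A(r_i+r_{i'})+A\mu_{ii'}\|g-f\|/\epsilon\qquad(f\in G_i,\ g\in G_{i'}). \tag{3.6}$$

*Then affine estimators satisfying (2.3) exist. The estimator (2.4) satisfies $E_f(\hat T-Tf)^2\le CA^2\ell_i^3r_i^2$ for every $i$ and every $f\in G_i$.*

**Proof:** Fix $i,i'$ and put $b=A\mu_{ii'}/\epsilon$. In $L^2\times\mathbf R$, the convex set

$$\{(g-f,\ Tg-Tf-Ar_i-Ar_{i'}):f\in G_i,\ g\in G_{i'}\}$$

is disjoint from the open convex cone $\{(u,t):t>b\|u\|\}$. By the Hahn–Banach theorem, some continuous linear form is positive on the cone and nonpositive on the set. Since the cone contains $(0,1)$, we may write the form as $t-\langle\psi,u\rangle$. Its positivity on the cone gives $\|\psi\|\le b$. Its sign on the set gives a real number $c_*$ with

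$$\sup_{g\in G_{i'}}\{Tg-\langle\psi,g\rangle\}-Ar_{i'}\le c_*\le\inf_{f\in G_i}\{Tf-\langle\psi,f\rangle\}+Ar_i .$$

Then $L_{ii'}=c_*+\int\psi\,dX$ satisfies (2.3).

Now let $f\in G_m$. Write $r=r_m$ and $Z_{ii'}=L_{ii'}-E_fL_{ii'}$. Taking $i=m$, and then $i'=m$, in (2.4) gives

$$\hat T-Tf\le Ar+p_m+\sup_i(Z_{mi}-p_i),\qquad Tf-\hat T\le Ar+p_m+\sup_i(-Z_{im}-p_i).$$

With $t_i=3Ar+p_i$, it follows that

$$(\hat T-Tf)^2\le2(4Ar+p_m)^2+2\sum_i\big[(Z_{mi}-t_i)_+^2+(-Z_{im}-t_i)_+^2\big]. \tag{3.7}$$

Put $y_i=\ell_i^{3/2}r_i/r$ and $Y_i=\max(y_i,1/y_i)$. Then $t_i=3Ar(1+y_i)$ and $\mu_{mi}\ell_i^{1/2}\le r\max(y_i^{1/3},y_i^{2/3})$. Hence

$$\mu_{mi}\le rY_i^{2/3},\qquad \frac{t_i}{A\mu_{mi}}\ge3\ell_i^{1/2}Y_i^{1/3}.$$

A centered normal variable $Z$ with variance at most $\sigma^2$ satisfies $E(Z-t)_+^2\le\sigma^2e^{-t^2/(2\sigma^2)}$ for $t\ge0$. Since $\ell_i,Y_i\ge1$, each of the two terms indexed by $i=(k,j)$ in (3.7) has expectation at most

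$$A^2r^2Y_i^{4/3}\exp(-4\ell_iY_i^{2/3})\le A^2r^2k^{-2}\,Y_i^{4/3}\exp(-2Y_i^{2/3}).$$

For fixed $k$, the $y_i$ lie in a geometric progression of ratio 2. The sum over $j$ is therefore at most $CA^2r^2k^{-2}$. Summing over $k$ shows that (2.4) is almost surely finite and proves the risk bound. □

**Proof of Theorem 2.1:** By Lemma 3.2, the sets $G_i$ of Section 2 satisfy (3.6) with $A=7B$. Let $w\in\mathcal W_k$. If $\rho(w)=\infty$, then $R(w)=\infty$ and there is nothing to prove. Otherwise $\mathcal F(w)\subset G_{(k,j)}$ whenever $2^j\ge\rho(w)$. Taking the infimum over these $j$ in Lemma 3.3 gives

$$\sup_{f\in\mathcal F(w)}E_f(\hat T-Tf)^2\le C(6/\kappa)^d(1+\log k)^3\rho(w)^2. \tag{3.8}$$

Now use (2.2). □

**Proof of Corollary 2.1:** Put $w_{k,\alpha}(h)=2^{k+1}(h/2)^\alpha$. Since $Q$ has diameter 2, the set $\mathcal W_k=\{w_{k,\alpha}:\alpha\in S\}$ is a chain. Let $w(h)=Mh^\alpha$ with $2^{k-1}\le M<2^k$. Then $w\le w_{k,\alpha}\le4w$, and (3.4) gives $\rho(w_{k,\alpha})\le5\rho(w)$. Also $1+\log k\le C\log\log16M$. Apply (3.8) to $w_{k,\alpha}$ and (2.2) to $w$. □

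For the rest of the section, $T$ is as in Theorem 2.2. Put

$$\eta=\frac1{2N},\qquad\sigma(h)=\frac\epsilon{\sqrt h},\qquad b_i(h)=b_i(f,h)=f(x_i+h)-f(x_i-h).$$

For $g\in\mathcal M$, the value $g(x_i)$ lies between the averages of $g$ on $[x_i-h_i,x_i]$ and $[x_i,x_i+h_i]$. The Cauchy–Schwarz inequality therefore gives, for $f,g\in\mathcal M$ and $0<h_i\le\eta$,

$$|Tg-Tf|\le\sum_ib_i(f,h_i)+\Big(\sum_i\sigma(h_i)^2\Big)^{1/2}\|g-f\|/\epsilon. \tag{3.9}$$

In particular, $\omega(f)<\infty$. Adding a constant to $f$ shows that $\omega(f)\ge N\epsilon/\sqrt2$.

**Lemma 3.4.** *Let $f\in\mathcal M$ and $\omega=\omega(f)$. There are $h_i^*\in(0,\eta]$ with $\sum_ib_i(h_i^*)\le32\omega$ and $\sum_i\sigma(h_i^*)^2\le32\omega^2$.*

**Proof:** Put $\lambda=\epsilon^2/\omega$ and

$$h_i^*=\tfrac12\sup\{h\in(0,\eta]:hb_i(h)\le\lambda\}.$$

The function $hb_i(h)$ is nondecreasing and tends to 0 with $h$. Thus $h_i^*>0$ and $b_i(h_i^*)\le\lambda/h_i^*=\sigma(h_i^*)^2/\omega$. It suffices to prove $\sum\lambda/h_i^*\le32\omega$.

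The indices with $h_i^*\ge\eta/4$ contribute at most $8N^2\epsilon^2/\omega\le16\omega$. For each remaining index, put $H_i=4h_i^*<\eta$. Then $\gamma_i=\lambda/(H_ib_i(H_i))$ lies in $(0,1)$. For these indices, obtain $g_+$ from $f$ by using $(1-\gamma_i)f+\gamma_if(x_i+H_i)$ on $[x_i,x_i+H_i]$. Obtain $g_-$ by using $(1-\gamma_i)f+\gamma_if(x_i-H_i)$ on $[x_i-H_i,x_i]$. Both functions are increasing. With $D=\sum\lambda/H_i$, summed over the same indices,

$$Tg_+-Tg_-=D,\qquad\|g_\pm-f\|^2\le\lambda D .$$

Since $\mathcal M$ is convex, $|Tg_\pm-Tf|\le\omega\max(1,\|g_\pm-f\|/\epsilon)$. Hence $D\le2\max(\omega,\sqrt{\omega D})$, so $D\le4\omega$. The remaining indices thus contribute $4D\le16\omega$. □

**Proof of Theorem 2.2:** *Upper bound.* Let $W'$ be an auxiliary independent white noise. Then $X'=X+\epsilon W'$ and $X''=X-\epsilon W'$ are independent observations with noise level $\sqrt2\,\epsilon$. Averaging the final estimator over $W'$ removes the randomization without increasing the risk.

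We first apply the bandwidth rule of Kang (1998) to $X'$ at each $x_i$. For $h$ in the grid $\{\eta/2,\eta/4,\dots\}$, let

$$D_i(h)=h^{-1}\big\{X'([x_i+h,x_i+2h])-X'([x_i-2h,x_i-h])\big\}.$$

These are independent normal variables, with standard deviation $2\sigma(h)$ and mean in $[b_i(h),b_i(2h)]$. Let $\hat h_i$ be the largest grid value with $D_i(h)\le4\sigma(h)$. Put $\hat\sigma_i=\sigma(\hat h_i)$ and $U_i=b_i(\hat h_i)/\hat\sigma_i$. We claim that

$$EU_i^2\le C,\qquad\sum_iE\hat\sigma_i^2\le C\omega^2. \tag{3.10}$$

For the first bound, let $u(h)=b_i(h)/\sigma(h)$. When $u(h)\ge8$,

$$P(\hat h_i=h)\le\Phi(2-u(h)/2)\le e^{-u(h)^2/32}.$$

Since $u(h/2)\le u(h)/\sqrt2$, the sum of $u(h)^2e^{-u(h)^2/32}$ over these grid values is at most $C$. The other grid values contribute at most 64 to $EU_i^2$.

For the second bound, let $v_i=\max\{2\sigma(h_i^*)^2,b_i(h_i^*)^2\}$. Let $h_i^\circ$ be the largest grid value with $\sigma(h_i^\circ)^2\ge v_i$, so that $\sigma(h_i^\circ)^2\le2v_i$. For grid values $h\le h_i^\circ$ we have $2h\le h_i^*$ and $b_i(2h)\le\sigma(h)$. Therefore $P(D_i(h)>4\sigma(h))<1/4$. By independence, $\hat h_i$ exists almost surely and $P(\hat h_i\le2^{-m}h_i^\circ)\le4^{-m}$. This gives $E\hat\sigma_i^2\le4v_i$, and Lemma 3.4 completes the proof of (3.10).

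Now condition on $X'$. For $z\ge0$, define smaller bandwidths $h_i(z)\le\hat h_i$ by

$$\sigma(h_i(z))^2=\hat\sigma_i^2+z\hat\sigma_i,$$

and put

$$V(z)=\sum_i\sigma(h_i(z))^2,\qquad\beta(f,z)=\sum_ib_i(f,h_i(z)).$$

The function $V$ increases continuously to infinity, and $\beta(f,\cdot)$ is nonincreasing. For each integer $j$ with $4^j\ge V(0)$, let $z_j$ solve $V(z_j)=4^j$, and set

$$G_{(1,j)}=\{g\in\mathcal M:\beta(g,z_j)\le2^j\}.$$

These sets are convex and contain the constants. By (3.9), applied with the smaller of two indices, they satisfy (3.6) with $A=2$ at noise level $\sqrt2\,\epsilon$. Let $\hat T$ be the estimator of Lemma 3.3 based on $X''$. It is measurable because $(\hat h_1,\dots,\hat h_N)$ takes countably many values.

For any $z\ge0$, the smallest $j$ with $2^j\ge\max\{V(z)^{1/2},\beta(f,z)\}$ has $z_j\ge z$, and so $f\in G_{(1,j)}$. Consequently

$$E_f(\hat T-Tf)^2\le C\,E\big[V(z)+\beta(f,z)^2\big]. \tag{3.11}$$

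We use this with $z=\omega N^{-1/6}$. By (3.10),

$$EV(z)\le C\omega^2+Cz\sqrt N\,\omega\le CN^{1/3}\omega^2 .$$

If $h_i(z)\le h_i^*$, then $b_i(h_i(z))\le b_i(h_i^*)$. Otherwise $z\hat\sigma_i\le\sigma(h_i^*)^2$, and so $b_i(h_i(z))\le U_i\hat\sigma_i\le U_i\sigma(h_i^*)^2/z$. Minkowski's inequality, (3.10) and Lemma 3.4 give

$$\big(E\beta(f,z)^2\big)^{1/2}\le32\omega+C\omega^2/z\le CN^{1/6}\omega .$$

Substitution in (3.11) proves the upper bound.

*Lower bound.* We use the standard method of two mixtures. Put $a=\sigma(\eta)$, $p=N^{-1/3}/8$ and $u_\pm(y)=\operatorname{sign}(y\pm p)$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(p)$ variables with sum $J$. Define two priors by

$$f_\pm(x)=a\big\{2i+\xi_i\,u_\pm((x-x_i)/\eta)\big\},\qquad x_i-\eta\le x<x_i+\eta,$$

with $f_\pm=0$ to the left of the cells and $f_\pm=a(2N+1)$ to their right. These functions are increasing, and $Tf_\pm=t_0\pm aJ$ with $t_0=aN(N+1)$. We have $b_i(h)=0$ for $h<\eta$ if $\xi_i=0$, and for $h<p\eta$ if $\xi_i=1$. Thus (3.9) gives

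$$\omega(f_\pm)^2\le a^2(N+J/p). \tag{3.12}$$

Under either prior, the observations in different cells are independent. In one cell, let $\Lambda_\pm$ be the likelihood ratio of $\xi_i=1$ to $\xi_i=0$, and let $E_0$ denote expectation when $\xi_i=0$. Then $E_0\Lambda_\pm^2=e^2$ and $E_0\Lambda_+\Lambda_-=e^{2-4p}$. The chi-square divergence between the two mixtures in that cell is

$$E_0\frac{p^2(\Lambda_+-\Lambda_-)^2}{1-p+p\Lambda_-}\le\frac{2e^2p^2(1-e^{-4p})}{1-p}\le\frac{8e^2p^3}{1-p}\le\frac{0.14}N .$$

So the Kullback–Leibler divergence between the full mixtures is at most $0.14$. By Pinsker's inequality, their total variation distance is below $0.3$.

For any estimator $\tilde T$, it follows that either $\tilde T\le t_0$ has probability at least $0.35$ under the plus prior, or $\tilde T>t_0$ has probability at least $0.35$ under the minus prior. For $N$ at least an absolute constant $N_0$, Chebyshev's inequality gives $P(Np/2\le J\le2Np)\ge0.9$. By (3.12), under one of the priors we then have, with probability at least $1/4$,

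$$|\tilde T-Tf|\ge aNp/2\qquad\text{and}\qquad\omega(f)^2\le3a^2N .$$

The supremum in (2.6) is therefore at least $Np^2/48=N^{1/3}/3072$.

For $N<N_0$, use the constant functions $0$ and $\epsilon/\sqrt2$. By (3.9), both have $\omega^2\le2N^2\epsilon^2$. The two-point argument for (2.2) bounds the supremum below by $1/64$. Decreasing $c$ if necessary completes the proof. □
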